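# Covering two symmetric skew-supermodular functions with different maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernáth and Király proved that two symmetric skew-supermodular functions with the same maximum value have a nearly uniform common cover whose total size meets the natural lower bound. We remove the hypothesis on the maxima. If the functions vanish on the empty set and have maxima $k_1\ge k_2$, then some nearly uniform common cover exceeds the lower bound by at most $k_1-k_2$. For finite-valued functions with a suitable maximization oracle, such a cover can be found in polynomial time, even if the values are written in binary. The error term is best possible for every pair $k_1>k_2\ge1$: it is NP-hard to decide whether the optimum equals the lower bound or exceeds it by $k_1-k_2$.

With the same oracle, we solve the fractional problem exactly in polynomial time. Rounding gives a cover, not necessarily nearly uniform, within $3|V|$ of the minimum total size, and a $3/2$-approximation for nonnegative node costs. The algorithms apply to the simultaneous connectivity augmentation of two hypergraphs.

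## 1 Introduction

This paper extends a theorem of Bernáth and Király (Theorem 2.1 below) on covering two set functions by one hypergraph. Their theorem requires the two functions to have the same maximum value. We determine how much is lost when they do not.

Let $V$ be a set of $n\ge2$ nodes. A function $p:2^V\to\mathbb Z\cup\{-\infty\}$ is *skew-supermodular* if every pair $X,Y\subseteq V$ satisfies at least one of

$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y),\tag{$\cap\cup$}$$

$$p(X)+p(Y)\le p(X-Y)+p(Y-X).\tag{$-$}$$

It is *symmetric* if it takes equal values on complementary sets. A *requirement function* is a symmetric skew-supermodular function with $p(\emptyset)=0$. The last condition is only a normalization: a function with $p(\emptyset)>0$ has no cover, and a negative value on $\emptyset$ and $V$ can be raised to $0$. We write $x(X)=\sum_{v\in X}x(v)$, denote characteristic vectors by $\chi$, and put

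$$C(p)=\{x\in\mathbb R_+^V:\ x(X)\ge p(X)\text{ for all }X\subseteq V\}.$$

A *hypergraph* $H$ is a multiset of subsets of $V$, called hyperedges. Hyperedges are counted with multiplicity unless we speak of distinct ones. The *total size* of $H$ is $\sum_{e\in H}|e|$, and $H$ is *nearly uniform* if no two hyperedge sizes differ by more than one. A hyperedge *enters* $X$ if it meets both $X$ and $V-X$.

Let $d_H(X)$ count the hyperedges entering $X$, and let $b_H(X)$ count those meeting $X$. We write $d_e$ if $H$ consists of the single hyperedge $e$. The *degree* of a node $v$ is $b_H(v)$. We say that $H$ *covers* $p$ if $d_H\ge p$, and *weakly covers* $p$ if $b_H\ge p$. In both cases the degree vector of $H$ lies in $C(p)$.

Three elementary facts will be used without further comment.

* If $p$ is a requirement function and $f$ is integer-valued, symmetric and submodular with $f(\emptyset)=0$, then $p-f$ is a requirement function. Indeed, $-f$ satisfies both $(\cap\cup)$ and $(-)$. This applies in particular to $f=d_H$.
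* Raising the value of a singleton preserves skew-supermodularity, because a pair that includes a singleton satisfies one of the two inequalities identically. For symmetric functions the same holds when a singleton and its complement are raised together.
* If $x\in C(p)$ and $K\ge\max\{0,\max p\}$, then truncating the coordinates of $x$ at $K$ gives a vector of $C(p)$.

Szigeti [10] solved the problem of covering one requirement function with minimum total size. Bernáth and Király [3] solved it for two functions with equal maxima, and showed that it is NP-hard in general. Their algorithm is pseudo-polynomial. Bérczi, Chandrasekaran, Király and Kulkarni [2] gave a strongly polynomial one, still for equal maxima. For different maxima we know of no earlier guarantee beyond the factor $2$ obtained by covering the two functions separately.

Subsection 2.1 collects the tools. The main result, Theorem 2.4 in Subsection 2.2, shows that for maxima $k_1\ge k_2$ the theorem of Bernáth and Király holds with a total degree excess of at most $k_1-k_2$. In Subsection 2.3 we solve the fractional problem and derive an error bound that depends only on $n$ (Theorems 2.6 and 2.7). All algorithmic statements assume the oracle described in Section 2.

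Section 3 applies these results to connectivity augmentation, where the oracle is available. It ends by showing that the term $k_1-k_2$ cannot be reduced for any pair $k_1>k_2\ge1$, either in the existence statement (Proposition 3.2) or, unless P = NP, in the approximation guarantee for general requirement functions (Theorem 3.3).

## 2 Results

Let $p_1,p_2$ be requirement functions with maxima $k_1\ge k_2\ge0$. A *common cover* is a hypergraph that covers both. Let $\tau$ be the minimum total size of a common cover. The natural lower bound on $\tau$ is

$$\mu=\min\{x(V):\ x\in C(p_1)\cap C(p_2)\}.$$

Each $C(p_i)$ is an integer contrapolymatroid [1], so their intersection is an integer polyhedron (see [9]). In particular, $\mu$ is attained by an integer vector $m\le k_1$. The following theorem therefore gives $\tau=\mu$ when $k_1=k_2$.

**Theorem 2.1** ([3, Corollary 3.5]). *Suppose that $k_1=k_2=k$, and let $m\in C(p_1)\cap C(p_2)$ be an integer vector with $m\le k$. Then there is a nearly uniform common cover $H$ with exactly $k$ hyperedges such that $d_H(v)=m(v)$ for every $v\in V$.*

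For the algorithms we need access to the functions. Call $p$ *tractable* if it is finite-valued and we can maximize $p-f$ over any interval $\{X:S\subseteq X\subseteq V-T\}$ in polynomial time, for every rational submodular function $f$ given by an evaluation oracle. Tractability is preserved by subtracting such a function and by multiplying by a positive integer. Subsection 2.2 needs only the case $f=d_G-y$, with a hypergraph $G$ and a modular function $y$, which is the oracle used in [2].

All numbers, including multiplicities of hyperedges, are encoded in binary. For tractable functions, the ellipsoid method [7] finds an integer vector of $C(p_1)\cap C(p_2)$ that minimizes a given nonnegative linear cost.

### 2.1 Weak covers

Weak covers do not need equal maxima. We use the following known result.

**Theorem 2.2** ([3, Theorem 3.4], [2, Theorem 1.6]). *Let $q_1,q_2$ be skew-supermodular functions bounded above by an integer $K\ge0$, and let $m\in C(q_1)\cap C(q_2)$ be an integer vector with $m\le K$. Then some nearly uniform hypergraph with exactly $K$ hyperedges, possibly empty ones, has degree vector $m$ and weakly covers both functions. If the functions are tractable, such a hypergraph with $O(n^2)$ distinct hyperedges can be found in polynomial time.*

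The cited theorems give this when both maxima equal $K$. The general case reduces to that one. Add a node $z$ with $m(z)=K$, extend each function by $X\mapsto q_i(X-z)$, and raise its value on $\{z\}$ to $K$. In the resulting hypergraph $z$ lies in every hyperedge, and we delete it.

Part (i) of the next lemma is a quantitative form of the uncrossing argument of [3, Lemma 2.9]. Part (ii) is that lemma itself.

**Lemma 2.3.** *Let $H$ weakly cover a requirement function $q$ with maximum $k$, and put $\kappa(X)=\max\{q(Y):Y\cap X=\emptyset\}$.*

*(i) For every $X\subseteq V$ we have $q(X)\le b_H(X)-k+\kappa(X)$.*

*(ii) If $H$ has exactly $k$ hyperedges, then $H$ covers $q$.*

*(iii) If some node lies in every hyperedge of $H$, then $H$ covers $q$.*

*Proof.* Choose $T$ with $q(T)=k$. If $X$ and $T$ satisfy $(\cap\cup)$, then by symmetry

$$q(X)+k\le q(X\cap T)+q(V-(X\cup T))\le b_H(X)+\kappa(X).$$

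Otherwise they satisfy $(-)$, and $q(X)+k\le q(X-T)+q(T-X)\le b_H(X)+\kappa(X)$. This proves (i).

Since $\kappa(X)\le b_H(V-X)$, under the hypothesis of (ii) we get $q(X)\le b_H(X)+b_H(V-X)-k\le d_H(X)$.

For (iii), note that $d_H(X)=b_H(X)$ whenever $X$ avoids the common node. The remaining sets are covered by symmetry. □

### 2.2 Nearly uniform covers

**Theorem 2.4.** *Let $p_1,p_2$ be requirement functions with maxima $k_1\ge k_2$, and let $m\in C(p_1)\cap C(p_2)$ be an integer vector with $m\le k_1$. Then there is a nearly uniform common cover $H$ with exactly $k_1$ hyperedges such that $d_H(v)\ge m(v)$ for every $v\in V$ and*

$$\sum_{v\in V}\bigl(d_H(v)-m(v)\bigr)\le k_1-k_2 .$$

*If $p_1$ and $p_2$ are tractable, then $H$ can be found in polynomial time.*

As in [2], we fix many copies of one hyperedge at a time. The difference of the two maxima serves as a budget. When a fixed hyperedge fails to lower the smaller maximum, the difference drops by one. This pays for giving one unit of degree back to a node of that hyperedge.

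*Proof.* If $m(V)+k_1-k_2>nk_1$, take $k_1$ copies of $V$. Otherwise apply the following claim to $p_1,p_2$ with $N=m(V)+k_1-k_2$. Each of the $k_1$ hyperedges obtained must enter a maximizer of $p_1$. Hence none is a singleton, and $d_H(v)=b_H(v)$ for all $v$.

**Claim.** *Let $p,q$ be requirement functions with maxima $K\ge k$. Let $m\in C(p)\cap C(q)$ be an integer vector with $m\le K$, and let $N$ be an integer with*

$$m(V)+K-k\le N\le nK.\tag{1}$$

*Then $p$ and $q$ have a nearly uniform common cover with $K$ hyperedges, total size $N$ and degree vector at least $m$.*

We use induction on $K$. For $K=0$ the empty hypergraph works. Let $K\ge1$ and $\delta=K-k$. By (1), we can increase $m$, keeping $m\le K$, until

$$m(V)+K-k=N.\tag{2}$$

Let $H_0$ be the weak cover of $p$ and $q$ that Theorem 2.2 gives for $m$ and $K$. By Lemma 2.3(ii), $H_0$ covers $p$, so its hyperedges are nonempty. If $\delta=0$, it also covers $q$ and we are done. Assume from now on that $\delta>0$.

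List the hyperedges of $H_0$ as $e_1,\dots,e_K$ in order of nonincreasing size. Let $t_1\ge\dots\ge t_K$ be the sizes that the desired hypergraph must have. Near uniformity determines both sequences:

$$|e_j|=\Bigl\lceil\frac{N-\delta-j+1}{K}\Bigr\rceil,\qquad t_j=\Bigl\lceil\frac{N-j+1}{K}\Bigr\rceil\le n.$$

As $\delta\le K$, each difference $t_j-|e_j|$ is $0$ or $1$. These differences add up to $\delta$, so exactly $k$ indices satisfy $|e_j|=t_j$.

Partition the indices into *classes* according to the pair $(e_j,t_j)$. We describe two reductions for a class with pair $(e,t)$ and $w$ members. Reduction A applies if $w>k$, and Reduction B applies if $|e|=t$. If $k=0$, then A applies to every class. If $k\ge1$, then B applies to some class.

Each reduction specifies an integer $\alpha$ with $1\le\alpha\le w$. Choose a set $e^+\supseteq e$ of size $t$. Let $G$ be $H_0$ with $\alpha$ copies of $e$ removed, let $m_0=m-\alpha\chi_e$ be its degree vector, and put

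$$p'=p-\alpha d_{e^+},\qquad K'=K-\alpha,\qquad N'=N-\alpha t.$$

Since $d_{e^+}\ge d_e$, the hypergraph $G$ covers $p'$. Hence $m_0\in C(p')$ and $\max p'\le K'$. Equality holds because $p'\ge p-\alpha$. Moreover $N'\le nK'$, since $N'$ is the sum of the remaining $K'$ numbers $t_j$.

Each reduction also specifies a requirement function $q'\ge q-\alpha d_{e^+}$, whose maximum we denote by $k'$, and an integer vector $m_1\ge m_0$. We will check that

$$k'\le K',\qquad m_1\in C(q'),\qquad m_1(V)+K'-k'\le N'.\tag{3}$$

*Reduction A* ($w>k$). Let $\alpha=w-k$, $q'=q$ and $m_1=m_0$. Then $G$ still contains at least $k$ copies of $e$, so $k'=k\le K'$.

If $X$ meets $e$, then $b_G(X)\ge k\ge q(X)$. Otherwise $b_G(X)=b_{H_0}(X)\ge q(X)$. Thus $m_1\in C(q')$. Finally, (2) and $t\le|e|+1$ give

$$m_1(V)+K'-k'=N-\alpha(|e|+1)\le N'.$$

*Reduction B* ($|e|=t$, so $e^+=e$). Define $\kappa$ for $q$ as in Lemma 2.3, and let

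$$\alpha=\min\{w,\ K-\kappa(e)\},\qquad q'=q-\alpha d_e.$$

Here $\alpha\ge1$, because $\kappa(e)\le k<K$.

By symmetry, the maximum of $q'$ over the sets not entered by $e$ is $\kappa(e)$. On the other sets $q'\le k-\alpha$. As also $k'\ge k-\alpha$, we obtain

$$k'=\max\{\kappa(e),\,k-\alpha\}\le K'.$$

Put $\beta=k'-k+\alpha\ge0$, choose any $v\in e$, and let $m_1=m_0+\beta\chi_{\{v\}}$.

If $e\not\subseteq X$, then $e$ enters $X$ exactly when it meets $X$. Therefore $q'(X)\le b_G(X)\le m_0(X)$. If $e\subseteq X$, then $\kappa(X)\le\kappa(e)\le k'$ and $v\in X$, so Lemma 2.3(i) gives

$$q'(X)=q(X)\le b_{H_0}(X)-k+k'=b_G(X)+\beta\le m_1(X).$$

Thus $m_1\in C(q')$. Finally, by (2),

$$m_1(V)+K'-k'=m(V)-\alpha t+\beta+K-\alpha-k'=N-\alpha t=N'.$$

So (3) holds for both reductions. Let $m'$ be $m_1$ truncated at $K'$. Then $m'\in C(p')\cap C(q')$, and $m'\ge m_0$ because $G$ has only $K'$ hyperedges. The induction hypothesis applies to $p',q',m',N'$ and gives a hypergraph $H'$. Add $\alpha$ copies of $e^+$ to obtain $H$.

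The hypergraph $H$ covers $p$ and $q$, and its degree vector is at least $m_0+\alpha\chi_e=m$. Since $H'$ is nearly uniform with $K'$ hyperedges and total size $N'$, its hyperedge sizes are the remaining numbers $t_j$. Hence the sizes in $H$ are $t_1,\dots,t_K$. This proves the claim.

It remains to choose the reductions so that there are few of them. By Theorem 2.2, every round has at most $L=O(n^2)$ classes. Let $w_{\max}\ge K/L$ be the largest class size.

* If $w_{\max}\ge2k$, apply Reduction A to a largest class. Then $\alpha\ge w_{\max}/2\ge K/(2L)$.
* Otherwise $K<2Lk$. The $k$ indices with $|e_j|=t_j$ then include a class of size $w\ge k/L>K/(2L^2)$. Apply Reduction B to it. Either $\alpha=w$, or $\alpha=K-\kappa(e)$. In the latter case $k'=K'$, and the next round is the last.

Thus every round except the last two multiplies $K$ by at most $1-1/(2L^2)$, so there are $O(n^4\log(k_1+2))$ rounds. Each round uses Theorem 2.2 once and at most one further oracle call, to find $\kappa(e)$. All functions that occur have the form $p_i-d_F$, where $F$ has polynomially many distinct hyperedges, so they are tractable. □

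For $k_1=k_2$ this is Theorem 2.1, and the algorithm is a single call to the algorithm of [2]. For $k_1>k_2$ our bound on the running time is polynomial, but not strongly polynomial.

Without near uniformity, the existence statement also follows by combining Theorem 2.2 with the merging theorem [3, Theorem 2.2(i)]. Merge the hyperedges of a weak cover with $k_1$ hyperedges into a cover of $p_2$. At least $k_2$ groups remain. Then, instead of merging a group, add one node of its first hyperedge to each of its other hyperedges.

**Corollary 2.5.** *Any two requirement functions with maxima $k_1\ge k_2$ satisfy*

$$\mu\le\tau\le\mu+k_1-k_2.$$

*If they are tractable, a nearly uniform common cover of total size at most $\mu+k_1-k_2$ can be found in polynomial time. For $k_1\ge1$, this size is at most $\bigl(\frac32-\frac{k_2}{2k_1}\bigr)\tau$.*

*Proof.* Apply Theorem 2.4 to an integer vector attaining $\mu$. A maximizer of $p_1$ and its complement show that $\mu\ge2k_1$, which gives the ratio. □

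### 2.3 Fractional covers

The difference $k_1-k_2$ may be much larger than $n$. In that range a stronger lower bound is useful.

A *fractional hypergraph* $w$ gives each subset of $V$ a nonnegative real multiplicity. The functions $d_w,b_w$ and the notion of covering extend linearly. For node costs $c:V\to\mathbb Q_+$, the *cost* of $w$ is $\sum_v c(v)b_w(v)$. This agrees with the cost used in [3] once singleton hyperedges, which enter no set, are discarded. Let $\tau_c^*$ be the minimum cost of a fractional common cover.

The linear program defining $\tau_c^*$ has exponentially many variables as well as constraints. We reduce it to $n^2$ variables by grouping hyperedges that share a node. The bound on the support is obtained by the uncrossing method of Jain [8].

**Theorem 2.6.** *For any two tractable requirement functions and any nonnegative node costs, a minimum cost fractional common cover with at most $3n-5$ distinct hyperedges can be found in polynomial time.*

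*Proof.* For each $u\in V$, introduce a vector $y_u\in\mathbb R^V$ with

$$0\le y_u(v)\le y_u(u)\qquad(v\in V).\tag{4}$$

Let $X^u$ be the one of $X$ and $V-X$ that does not contain $u$, and define

$$f_u(X)=\min\{y_u(u),\,y_u(X^u)\}=\min\{y_u(u),\,y_u(X),\,y_u(V-X)\}.$$

The function $f_u$ is symmetric. It is also submodular, being a concave function of the nonnegative modular function $y_u(X)$. Consider the problem of minimizing $\sum_u c\cdot y_u$ subject to (4) and

$$\sum_{u\in V}f_u(X)\ge p_i(X)\qquad(X\subseteq V,\ i=1,2).\tag{5}$$

Each constraint (5) is equivalent to a system of linear inequalities with $0/1$ coefficients, obtained by choosing one term of each minimum in all possible ways. We can separate over these inequalities by maximizing $p_i-\sum_u f_u$.

Every fractional common cover $w$ gives a feasible solution of the same cost. To see this, assign each nonempty hyperedge to one of its nodes, and let $y_u$ be the degree vector of the hyperedges assigned to $u$. Their total multiplicity is $y_u(u)$, and those that enter $X$ meet $X^u$. So they contribute at most $f_u(X)$ to $d_w(X)$, and (5) follows. The ellipsoid method [7] therefore finds a feasible solution $(y_u)$ of cost at most $\tau_c^*$ and of polynomial encoding length.

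We now turn this solution into a cover. Multiply all $y_u$ by a common denominator $D$, so that they are integer and $\sum_u f_u\ge Dp_i$. We process the nodes one at a time. We maintain a hypergraph $H$, initially empty, and the set $W$ of unprocessed nodes, such that

$$d_H+\sum_{v\in W}f_v\ge Dp_i\qquad(i=1,2).$$

To process $u\in W$, consider the tractable requirement functions

$$q_i=Dp_i-d_H-\sum_{v\in W-u}f_v\qquad(i=1,2).$$

Since $q_i\le f_u$, we have $\max q_i\le y_u(u)$ and $y_u\in C(q_i)$. By (4), Theorem 2.2 applies with $K=y_u(u)$ and $m=y_u$. Every hyperedge of the resulting weak cover contains $u$, so it covers $q_1$ and $q_2$ by Lemma 2.3(iii). Add it to $H$ and delete $u$ from $W$.

At the end, dividing the multiplicities of $H$ by $D$ gives a fractional common cover of cost at most $\tau_c^*$, hence an optimal one. Its support $\mathcal E$ has $O(n^3)$ members.

To reduce the support, use the ellipsoid method to find a minimum cost vertex $w$ of

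$$\{w\in\mathbb R_+^{\mathcal E}:\ d_w\ge p_1,\ d_w\ge p_2\}.$$

Let $\mathcal E^+$ be its support. For $X\subseteq V$, let $a_X\in\{0,1\}^{\mathcal E^+}$ indicate the hyperedges that enter $X$. Call $X$ *$i$-tight* if $d_w(X)=p_i(X)$. Since $w$ is a vertex, the vectors of the $1$-tight and $2$-tight sets together span $\mathbb R^{\mathcal E^+}$.

Fix $i$, and let $X,Y$ be $i$-tight. Let $X',X''$ be the two sets on the right-hand side of an inequality $(\cap\cup)$ or $(-)$ that $p_i$ satisfies for $X,Y$. We have $a_X+a_Y\ge a_{X'}+a_{X''}$ coordinatewise, whereas

$$d_w(X)+d_w(Y)\le p_i(X')+p_i(X'')\le d_w(X')+d_w(X'').$$

As $w>0$ on $\mathcal E^+$, the sets $X',X''$ are $i$-tight and

$$a_X+a_Y=a_{X'}+a_{X''}.\tag{6}$$

Say that $X$ and $Y$ *cross* if their four *corners* $X\cap Y$, $X-Y$, $Y-X$, $V-(X\cup Y)$ are nonempty. Let $\mathcal L_i$ be a maximal family of pairwise noncrossing $i$-tight sets. We claim that its vectors span those of all $i$-tight sets.

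Suppose not. Among the $i$-tight sets whose vectors lie outside the span, choose $X$ crossing the fewest members of $\mathcal L_i$. By maximality, $X$ crosses some $Y\in\mathcal L_i$. If a set crosses neither $X$ nor $Y$, then it or its complement lies in one corner, so it crosses neither $X'$ nor $X''$. The set $Y$ does not cross them either. Thus $X'$ and $X''$ cross fewer members of $\mathcal L_i$ than $X$ does, and their vectors lie in the span. By (6) so does $a_X$, a contradiction.

Fix a node $r$, and replace each member of $\mathcal L_i$ containing $r$ by its complement. This does not change the vectors. It gives a laminar family on $n-1$ nodes, which has at most $n-2$ distinct members of size at least two. Counting the $n-1$ singletons only once, we get $|\mathcal E^+|\le(n-1)+2(n-2)=3n-5$. □

We now round down and solve the remaining instance separately, as is customary for basic solutions with small support.

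**Theorem 2.7.** *Let $p_1,p_2$ be tractable requirement functions with maxima $k_1\ge k_2$, and let $c:V\to\mathbb Q_+$. A common cover of cost at most*

$$\tau_c^*+\min\{k_1,3n\}\cdot\min_{v\in V}c(v)$$

*can be found in polynomial time. For $k_1\ge1$, this cost is at most $\bigl(1+\min\{\frac12,\frac{3n}{2k_1}\}\bigr)\tau_c^*$. For $c\equiv1$, the cover has total size at most $\tau+3n$.*

*Proof.* Take $w$ from Theorem 2.6, and write $w=F+w'$ with $F=\lfloor w\rfloor$. Put $p_i'=p_i-d_F$, and let $K$ be the larger of the maxima of $p_1'$ and $p_2'$. Both functions are covered by $w'$, whose total multiplicity is less than $3n$. Hence $K\le\min\{k_1,3n\}$.

The degree vector of $w'$ lies in the integer polyhedron $C(p_1')\cap C(p_2')$. So we can find an integer vector $m\le K$ in this polyhedron whose cost is at most that of $w'$. Raise $m(u)$ to $K$ at a cheapest node $u$, at an extra cost of at most $Kc(u)$. Theorem 2.2 and Lemma 2.3(iii) give a common cover of $p_1',p_2'$ with this degree vector. Together with $F$, it is the required hypergraph.

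In any fractional common cover, the hyperedges entering a maximizer of $p_1$ have total multiplicity at least $k_1$, and each has at least two nodes. Thus $\tau_c^*\ge2k_1c(u)$, which gives the ratio. □

The better of the covers from Corollary 2.5 and Theorem 2.7 has total size at most $\tau+\min\{k_1-k_2,\,3n\}$.

## 3 Applications

We first apply the results to the augmentation problems studied in [3], and then show that the error terms are sharp or nearly so.

We use the following criterion. A finite-valued function is tractable if it is the pointwise maximum of polynomially many efficiently evaluable supermodular functions, each defined on an interval of sets and regarded as $-\infty$ elsewhere. Indeed, an oracle call then reduces to one submodular minimization [7] for each interval.

### 3.1 Simultaneous augmentation of two hypergraphs

Each of the following problems asks for a cover of a requirement function $p$; see [3, Subsections 3.1–3.3]. We give $p$ on the nonempty proper subsets of $V$.

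* **Local edge-connectivity augmentation.** A hypergraph $G$ must be augmented to have $r(u,v)$ edge-disjoint paths between each pair of distinct nodes $u,v$. Here
$$p(X)=\max\{r(u,v):u\in X,\ v\notin X\}-d_G(X).$$
* **Node-to-area augmentation.** A hypergraph $G$ must be augmented to have $r(W)$ edge-disjoint paths from every node to each of the given areas $W$. Here
$$p(X)=\max\bigl(\{0\}\cup\{r(W):W\subseteq X\text{ or }W\cap X=\emptyset\}\bigr)-d_G(X).$$
* **Augmentation of a mixed hypergraph.** A mixed hypergraph with in-degree function $\varrho$ must be made $(a,b)$-arc-connected from a root. Here $p$ is symmetric, and for $X$ avoiding the root,
$$p(X)=\max\{a-\varrho(X),\ b-\varrho(V-X)\}.$$

Since $d_G$ and $\varrho$ are submodular, all three functions satisfy the criterion. The intervals prescribe a node on one side of the cut and a node or an area on the other; the sets $\emptyset$ and $V$ are intervals by themselves. Call $\max p$ the *deficiency* of the instance. Corollary 2.5 and Theorem 2.7 give the following.

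**Theorem 3.1.** *Consider two instances on the same node set, each of any of the three types, with deficiencies $k_1\ge k_2$. Among the hypergraphs that solve both instances, we can find in polynomial time*

*(i) a nearly uniform one whose total size exceeds the minimum by at most $k_1-k_2$;*

*(ii) one whose total size exceeds the minimum by at most $\min\{k_1-k_2,3n\}$;*

*(iii) for any nonnegative node costs, one whose cost is at most $3/2$ times the minimum.*

### 3.2 Sharpness of the error terms

Both lower bounds use the same count. Suppose that $p_2(X)\ge1$ for every nonempty proper subset $X$. Then the bipartite incidence graph between the nodes and the nonempty hyperedges of a common cover is connected. There are at least $k_1$ such hyperedges, so

$$\tau\ge n+k_1-1.\tag{7}$$

**Proposition 3.2.** *For all $k_1>k_2\ge1$, there are two local edge-connectivity augmentation instances with deficiencies $k_1,k_2$ for which $\tau=\mu+k_1-k_2$.*

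*Proof.* Let $V$ be the disjoint union of $A$, $B$ and $\{s\}$, where $|A|=|B|=k_1$.

The first hypergraph has $k_1$ copies of each of $A$ and $V-A$, and all its requirements are $k_1$. Thus $p_1$ equals $k_1$ on $A$ and $V-A$, and is nonpositive elsewhere.

The second hypergraph has $k_2$ copies of $V-s$. Its requirements are $k_2+1$ for pairs inside $V-s$, and $k_2$ for pairs containing $s$. Thus $p_2$ equals $k_2$ on $\{s\}$ and $V-s$, and equals $1$ on the other nonempty proper subsets.

The vector that is $k_2$ at $s$ and $1$ elsewhere shows that $\mu\le2k_1+k_2$. By (7), $\tau\ge3k_1\ge\mu+k_1-k_2$. Corollary 2.5 gives equality. □

For $k_2=1$, the same example shows that the error in Theorem 2.7, measured against the fractional optimum, must be linear in $n$. Take a Hamiltonian cycle on $V$ with no edge inside $A$, and give each edge multiplicity $1/2$. This is a fractional common cover of total size $n$, whereas $\tau=n+(n-3)/2$.

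The last theorem shows that a better lower bound would not help a polynomial algorithm. In the reduction of [3, Theorem 3.6] the larger maximum grows with the input, while here both maxima may be fixed. On the other hand, the theorem concerns general requirement functions. We do not claim it for two local edge-connectivity instances.

**Theorem 3.3.** *Fix integers $k_1>k_2\ge1$. There is a class of pairs of tractable requirement functions, with polynomial-size descriptions and maxima $k_1,k_2$, on which it is NP-hard to distinguish $\tau=\mu$ from $\tau=\mu+k_1-k_2$. Hence, unless P = NP, no polynomial algorithm always returns a common cover of total size less than $\tau+k_1-k_2$.*

*If the maxima are part of the input, then for every fixed $0<\varepsilon<1$ it is NP-hard to find a common cover of total size at most $\tau+n^{1-\varepsilon}$.*

*Proof.* We reduce from One-in-Three SAT without negated variables, which is NP-complete [5, Problem LO4]. An instance is a family $\mathcal T$ of triples on a set $U$. The question is whether some subset of $U$ meets every triple exactly once. We may assume that every element lies in a triple. By taking two disjoint copies of the instance, we may also assume that there are disjoint triples $T',T''$.

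Call $Z\subseteq U$ *level* if $|Z\cap T|$ is the same for all $T\in\mathcal T$. If a level set is different from $\emptyset$ and $U$, this common value is $1$ or $2$, so the set or its complement is a solution. Hence the instance is solvable exactly when such a level set exists.

Fix $z\in U$. Take $k_1-1$ disjoint copies of $(U,\mathcal T)$ and identify the copies of $z$. Call the resulting node set $V_0$, and let $V=V_0+s$ for a new node $s$.

Let $A$ be the union of the copies of $T'$. It is disjoint from every copy of $T''$. Both $A$ and $V_0-A$ have at least $2(k_1-1)+1\ge k_1$ nodes. Define $p_1$ from $A$ as in Proposition 3.2, so that it equals $k_1$ on $A$ and $V-A$ and is nonpositive elsewhere.

For $X\subseteq V$, let $\sigma(X)$ be the vector with one coordinate $|X\cap T|-|X\cap T^*|$ for each ordered pair of triples $T,T^*$ from the same copy. The map $\sigma$ is additive, and $\sigma(V)=\sigma(\{s\})=0$. Put $g(X)=1$ if $\sigma(X)\ne0$, and $g(X)=0$ otherwise. This is a proper function in the sense of Goemans and Williamson [6]. It is symmetric, and we check directly that it is skew-supermodular.

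If at most one of $\sigma(X),\sigma(Y)$ is nonzero, then $(\cap\cup)$ follows from

$$\sigma(X)+\sigma(Y)=\sigma(X\cap Y)+\sigma(X\cup Y).$$

Suppose that both are nonzero and $(\cap\cup)$ fails. Then $\sigma(X\cap Y)=0$ or $\sigma(X\cup Y)=0$. Accordingly, the pair $(\sigma(X-Y),\sigma(Y-X))$ equals $(\sigma(X),\sigma(Y))$ or $(-\sigma(Y),-\sigma(X))$. In both cases $(-)$ holds.

Obtain $p_2$ from $g$ by raising the value on $\{s\}$ and $V_0$ to $k_2$. This is a requirement function with maximum $k_2$. The condition $\sigma(X)\ne0$ is witnessed by the intersection of $X$ with two triples. So $p_2$ is a maximum of polynomially many constant functions on intervals, and it is tractable.

Every $v\in V_0$ lies in one triple and misses another triple of the same copy, so $p_2(\{v\})=1$. The vector that is $1$ on $V_0$ and $k_2$ at $s$ belongs to $C(p_1)\cap C(p_2)$. Therefore

$$\mu=|V_0|+k_2.$$

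Suppose that the instance is solvable. Choose a level set $Z\ne\emptyset,U$, complementing it if necessary so that $z\notin Z$. Let $e_1,\dots,e_{k_1-1}$ be the copies of $Z$, and let $e_{k_1}$ be the rest of $V_0$. These sets partition $V_0$, and $\sigma(e_j)=0$ for all $j$.

Each $e_j$ meets a copy of $T'$ and a copy of $T''$, so it enters $A$. Thus these hyperedges cover $p_1$. If $\sigma(X)\ne0$, then $X-s$ is not a union of some of the $e_j$, so one of them enters $X$. Adding $s$ to $k_2$ of the hyperedges therefore gives a common cover of total size $|V_0|+k_2$. Hence $\tau=\mu$.

Suppose now that the instance is not solvable. If $\sigma(X)=0$, then $X$ contains either all or none of each copy of $U$. The copies share $z$, so $X-s$ is $\emptyset$ or $V_0$. It follows that $p_2\ge1$ on every nonempty proper subset. By (7),

$$\tau\ge|V_0|+k_1=\mu+k_1-k_2,$$

and equality holds by Corollary 2.5. This proves the first assertion.

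For the last assertion, fix an integer $h>1/\varepsilon$, and use the same construction with $k_2=1$ and $k_1=|U|^h+1$. It still has polynomial size, and $n=|U|^h(|U|-1)+2\le|U|^{h+1}$. Thus $n^{1-\varepsilon}<|U|^h=k_1-k_2$, so a common cover of total size at most $\tau+n^{1-\varepsilon}$ would distinguish the two cases. □
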